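# The Price of a Moving Curvature Envelope under Hessian Trace-Norm Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Dimension-free analyses of zeroth-order optimization assume either an envelope, one matrix of small trace that dominates every Hessian, or a pointwise bound $H$ on the trace norm of the Hessian. The pointwise condition is weaker because a fixed matrix cannot follow rotating curvature. We ask whether the gap closes when the envelope may move, as the Hessian of a convex function. Equivalently, is the objective a difference of two convex functions with small Hessian trace? On a ball of radius $R$ in $\mathbb R^d$, with a uniform error $\delta\le HR^2/8$ allowed, we prove that the trace needed in the worst case is
$$\Theta\big(H\min\{d,\ HR^2/\delta\}\big).$$
Exact envelopes therefore pay the full dimension, and every positive tolerance removes it. A fixed envelope can need trace $H\exp(\Theta(HR^2/\delta))$ at the same tolerance. The upper bound is attained by a difference of two log-sum-exp functions and rests on Talagrand's comparison theorem. The lower bound comes from a "Switching Tree" function that changes sign $\Omega(d)$ times along a martingale.

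## 1 Introduction

Zeroth-order (ZO) methods minimize a function from its values alone. Their classical guarantees lose a factor of the dimension $d$ (Nesterov & Spokoiny, 2017), yet they can fine-tune very large models. A common explanation is a *curvature envelope*, a matrix $A\succeq0$ of small trace that dominates the Hessian on a region (Malladi et al., 2023; Zhang et al., 2024).

Akiyama (2026) showed that the two-point Gaussian method needs only the pointwise bound $\|\nabla^2f(x)\|_*\le H$. A two-sided envelope implies this bound. The converse fails on that paper's Twisted Valley, whose curvature visits $d-2$ axes one after another and forces $\operatorname{Tr}A=\Omega(d)$.

This separation uses the constancy of $A$, so it is natural to let the envelope move. The matrix absolute value $|\nabla^2f(x)|$ has trace at most $H$, but it is generally not a Hessian and does not integrate to a model of $f$. The envelopes that do integrate are the convex functions $g$ with
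$$-\nabla^2g(x)\preceq\nabla^2f(x)\preceq\nabla^2g(x).$$
This says that $f=\frac12(g+f)-\frac12(g-f)$ is a difference of convex functions. A symmetric matrix is a difference of two positive semidefinite matrices whose traces add up to its trace norm. **Does the same hold for functions, and if not, what does it cost?**

We determine the cost up to universal constants. We make three contributions.

- We show that every function satisfying the pointwise condition is within $\delta$, on all of $\mathbb R^d$, of a difference of convex functions with Hessian traces $O(H+H^2\|x\|^2/\delta)$. On a ball, two log-sum-exp functions with a dimension-free number of terms suffice.
- We construct the Switching Tree, which gives a matching lower bound with no logarithmic loss.
- We show that moving envelopes are exponentially cheaper than fixed ones in the worst case. A positive tolerance is essential, even for the Twisted Valley.

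## 2 Related Work

**Envelopes and pointwise conditions.** The constant $H$ is an effective dimension of Yue et al. (2023). Peng et al. (2026) prove query bounds under a fixed envelope and show how deterministic methods exploit it. The closest result to ours is Proposition 5.2 of Akiyama (2026), which bounds exact, fixed envelopes of one function. We treat the whole class and allow the envelope to vary.

**Relative smoothness and differences of convex functions.** A moving envelope is a reference function for two-sided relative smoothness (Bauschke et al., 2017; Bolte et al., 2018). Smooth functions have long been known to be differences of convex ones (Hartman, 1959). The standard choice $g=H\|x\|^2/2$ has trace $dH$, and we know of no better earlier bound for this class. Ahmadi & Hall (2018) select decompositions of polynomials by minimizing the Hessian trace. Cepedello Boiso (1998) studies uniform approximation by differences of convex functions, and Calafiore et al. (2020) prove that differences of log-sum-exp functions are universal approximators. These approximation results give no dimension-free control of the trace. Martingale obstructions to such decompositions appear in Kalton et al. (2008).

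**Sub-Gaussian comparison and Gaussian mixtures.** Our Lemma A.3 uses the tensorization of Talagrand's theorem by Liu (2025) and van Handel (2025), followed by the entropic martingale coupling of Hua et al. (2026). We reprove the forms we need. The duality between sub-Gaussian laws and mixtures of exponentials is familiar from e-variables (Larsson et al., 2025). Eldan (2018) approximates measures of low gradient complexity by Gaussian mixtures in transport distance, whereas Lemma A.4 gives a pointwise domination. Our geometric averaging is the iteration of Rubio de Francia (1984), applied to a Markov kernel.

## 3 Preliminaries

**Notation.** We write $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the operator and trace norms, $B_R$ for the closed Euclidean ball of radius $R$ about the origin, and $u$ for a standard Gaussian vector. The letters $c,C$ denote positive universal constants.

### 3.1 Problem Setting

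**Definition 3.1 (Envelope).** Let $D\subseteq\mathbb R^d$ be a ball or the whole space, and let $\delta\ge0$. A function $g\in C^2(D)$ is a *$\delta$-envelope* of $f$ on $D$ if some $\tilde f\in C^2(D)$ satisfies
$$|f-\tilde f|\le\delta,\qquad-\nabla^2g\preceq\nabla^2\tilde f\preceq\nabla^2g\qquad\text{on }D.\tag{1}$$
The *trace* of the envelope is $\sup_D\operatorname{Tr}\nabla^2g$. The envelope is *fixed* if $g$ is quadratic.

Every envelope is convex. If $g_+,g_-$ are convex, $C^2$, and $|f-(g_+-g_-)|\le\delta$, then $g_++g_-$ is a $\delta$-envelope.

### 3.2 Assumptions

**Assumption 3.2 (Pointwise trace-norm bound).** The function $f\in C^2(\mathbb R^d)$ satisfies $\|\nabla^2f(x)\|_*\le H$ for every $x\in\mathbb R^d$.

Let $\mathsf M$ be the supremum, over all such $f$, of the infimal trace of a $\delta$-envelope of $f$ on $B_R$. Define $\mathsf F$ in the same way with fixed envelopes. We express both through
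$$\kappa:=HR^2/\delta,$$
with $\kappa=\infty$ when $\delta=0$.

## 4 Envelope Analysis

We first give a decomposition on the whole space, then a finite one on a ball, and then the order of $\mathsf M$. The theorems are proved in Appendix A and the corollaries in Appendix B.

**Theorem 4.1 (Global decomposition).** *Suppose Assumption 3.2 holds and let $\delta>0$. There are convex $g_+,g_-\in C^2(\mathbb R^d)$ such that, with $\tilde f=g_+-g_-$, every $x\in\mathbb R^d$ satisfies*
$$|f(x)-\tilde f(x)|\le\delta,\qquad\|\nabla f(x)-\nabla\tilde f(x)\|\le\sqrt{H\delta},$$
$$\operatorname{Tr}\nabla^2g_\pm(x)\le CH\Big(1+\frac{H\|x\|^2}{\delta}\Big).$$

One decomposition thus serves every radius. It also preserves approximate stationary points, up to an additive error $\sqrt{H\delta}$ in the gradient. If accuracy is needed only on a ball, the trace can be bounded uniformly on the whole space.

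**Theorem 4.2 (Log-sum-exp decomposition).** *Suppose Assumption 3.2 holds and $1\le\kappa<\infty$. There are $\tau>0$, $N\le e^{C\kappa}$, and affine functions $\alpha_j^\pm$ such that*
$$g_\pm(x)=\tau\log\sum_{j=1}^Ne^{\alpha_j^\pm(x)}$$
*satisfy $|f-(g_+-g_-)|\le\delta$ on $B_R$ and $\operatorname{Tr}\nabla^2g_\pm\le CH\kappa$ on $\mathbb R^d$.*

Together with the example of Section 5, this answers our question.

**Corollary 4.3 (Price of a moving envelope).** *For every $d\ge1$ and $8\le\kappa\le\infty$,*
$$cH\min\{d,\kappa\}\le\mathsf M\le CH\min\{d,\kappa\}.$$

The decomposition also measures how far a comparison of two perturbation laws on convex objectives extends to non-convex ones.

**Corollary 4.4 (Transfer from convex objectives).** *Let $X,Y$ be random vectors in $B_R$ and let $0<\eta\le R^2$. Suppose that $|\mathbb Eg(X)-\mathbb Eg(Y)|\le\eta$ for every convex $g\in C^2(\mathbb R^d)$ with $\operatorname{Tr}\nabla^2g\le1$. Then, under Assumption 3.2,*
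$$|\mathbb Ef(X)-\mathbb Ef(Y)|\le CHR\sqrt\eta .$$
*This order is attained for arbitrarily small $\eta/R^2$.*

**Remark 4.5 (Scope).** These results describe the function class. They do not give an efficient way to compute the envelope from queries. The proofs use Assumption 3.2 outside $B_R$ as well.

**Proof outline.** Normalize $H=1$. Let
$$T_y(x):=f(y)+\nabla f(y)^\top(x-y),\qquad K_y(x):=e^{y^\top x-\|y\|^2/2}.$$
The main estimate gives a universal $\lambda>0$ and, for each $y$, a probability measure $\mu_y$ with
$$K_y(x)\,e^{\lambda|f(x)-T_y(x)|}\le6\sum_v\mu_y(v)K_{y+v}(x)\qquad\text{for all }x.\tag{2}$$
Think of $K_y(x)$ as the Gaussian likelihood of an anchor $y$ given $x$. Wherever the tangent plane at $y$ is inaccurate, a random move of the anchor greatly increases its expected likelihood, although the move does not depend on $x$. By duality, (2) amounts to an exponential moment bound for the Taylor remainder under every sub-Gaussian law.

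We repeat these moves a geometric number of times and use the resulting law as a prior on anchors. One more move can at most double this prior. By (2), the posterior given any $x$ must then favor accurate tangent planes. Tilting the posterior by $e^{\lambda T_y(x)}$ expresses $f$, up to a constant error, as a difference of two log-partition functions. Their Hessian traces are posterior variances, which are $O(1+\|x\|^2)$.

## 5 Switching Tree: An Extremal Landscape

A convex function increases in expectation along a martingale, and an envelope must increase at least as much as $\tilde f$ at every step. We therefore seek a function that rises and falls many times while its coordinates are filled with random signs.

### 5.1 Construction

Take a complete binary tree of depth $L\ge1$, with leaves $0,\dots,2^L-1$ from left to right. Give each internal node $v$ of height $h\in\{1,\dots,L\}$ its own block $x_v\in\mathbb R^{h^4}$. The total dimension is
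$$n=\sum_{h=1}^L2^{L-h}h^4\le150\cdot2^L.$$
Fix a $C^2$ function $\theta$ equal to $-1$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Fix a $C^2$ function $\chi$ equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,\infty)$. The *switch* at $v$ is $s_v(x):=\theta(\|x_v\|^2/h^4)$.

For a leaf $\ell$ whose ancestor of height $h$ is $v$, put $a_h^\ell=s_v$ if $\ell$ lies in the right subtree of $v$, and $a_h^\ell=-s_v$ otherwise. Take a soft minimum from the root downward:
$$m_L^\ell:=a_L^\ell,\qquad m_h^\ell:=-\frac1{4h^2}\log\big(e^{-4h^2m_{h+1}^\ell}+e^{-4h^2a_h^\ell}\big)\quad(h<L).$$
The *Switching Tree* is
$$F(x):=\sum_{\ell=0}^{2^L-1}(-1)^{\ell+1}\chi\big(m_1^\ell(x)\big).\tag{3}$$
Large blocks give the high switches small gradients, so the curvature of the soft minimum is summable over heights. There are few high nodes, so the dimension remains $O(2^L)$.

**Proposition 5.1.** *There is a universal $H_0\ge1$ such that the following hold for every $L$.*

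*(i) The function $F$ satisfies Assumption 3.2 with $H=H_0$.*

*(ii) Every $\frac12$-envelope of $F$ on $B_{\sqrt{2n}}$ has trace at least $2^{L-1}\ge n/300$.*

The proof of (ii) uses only that $g$ and $g-\tilde f$ are convex. It therefore covers one-sided convex envelopes too.

### 5.2 Comparison with Fixed Envelopes and the Twisted Valley

A tolerance also makes fixed envelopes dimension-free, but at an exponential price.

**Proposition 5.2.** *Let $1\le\kappa<\infty$. Then $\mathsf F\le He^{C\kappa}$. If $d\ge e^{\kappa/64}$, then also $\mathsf F\ge2H(e^{\kappa/64}-2)/\kappa$.*

Its proof shows that the exponential number of terms in Theorem 4.2 is necessary.

For $d\ge4$ and $a,\omega,\beta>0$, the Twisted Valley of Akiyama (2026) is
$$f(x)=\Big(x_d-\frac{a}{1+x_d^2}\sum_{k=2}^{d-1}\sin(\omega x_k)\big(1-(x_1-k)^2\big)_+^3\Big)^2+\frac\beta2x_1^2 .$$
That paper gives it exact fixed envelopes of trace $O(H(1+R))$ on balls of radius $R$ along the valley. At a fixed tolerance it is thus far from the worst case, which is quadratic in $R$ even for moving envelopes. On the whole space, however, its separation survives the passage to exact moving envelopes.

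**Proposition 5.3.** *Every $0$-envelope of the Twisted Valley on $\mathbb R^d$ has trace at least $\frac4\pi a^2\omega^2(d-2)$.*

## 6 Conclusion

A pointwise trace-norm bound yields a dimension-free envelope once a positive error is allowed. The worst-case trace is of order $H\min\{d,HR^2/\delta\}$ for a moving envelope and, in high dimension, exponential in $HR^2/\delta$ for a fixed one. We leave open the price in other Schatten norms, and whether higher smoothness permits exact envelopes of dimension-free trace on a ball.

## References

- A. A. Ahmadi and G. Hall. DC decomposition of nonconvex polynomials with algebraic techniques. *Math. Program.*, 2018.
- S. Akiyama. Revisiting the dimension dependence of zeroth-order optimization under Hessian trace-norm conditions. arXiv:2612.06907, 2026.
- H. Bauschke, J. Bolte, and M. Teboulle. A descent lemma beyond Lipschitz gradient continuity. *Math. Oper. Res.*, 2017.
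- J. Bolte, S. Sabach, M. Teboulle, and Y. Vaisbourd. First order methods beyond convexity and Lipschitz gradient continuity with applications to quadratic inverse problems. *SIAM J. Optim.*, 2018.
- L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 2000.
- G. Calafiore, S. Gaubert, and C. Possieri. A universal approximation result for difference of log-sum-exp neural networks. *IEEE Trans. Neural Netw. Learn. Syst.*, 2020.
- M. Cepedello Boiso. Approximation of Lipschitz functions by Δ-convex functions in Banach spaces. *Israel J. Math.*, 1998.
- R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geom. Funct. Anal.*, 2018.
- P. Hartman. On functions representable as a difference of convex functions. *Pacific J. Math.*, 1959.
- D. M. Hua, A. Song, and S. Tudose. On Talagrand's convexity conjecture. Preprint, 2026.
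- N. Kalton, S. Konyagin, and L. Veselý. Delta-semidefinite and delta-convex quadratic forms in Banach spaces. *Positivity*, 2008.
- M. Larsson, A. Ramdas, and J. Ruf. E-variables for hypotheses generated by constraints. Preprint, 2025.
- J. Liu. Simple and sharp generalization bounds via lifting. Preprint, 2025.
- S. Malladi et al. Fine-tuning language models with just forward passes. *NeurIPS*, 2023.
- Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Found. Comput. Math.*, 2017.
- Y. Peng, Z. Tang, and W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace. arXiv:2610.27550, 2026.
- G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.
- J. L. Rubio de Francia. Factorization theory and $A_p$ weights. *Amer. J. Math.*, 1984.
- M. Talagrand. Regularity of Gaussian processes. *Acta Math.*, 1987.
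- R. van Handel. On the subgaussian comparison theorem. Preprint, 2025.
- P. Yue, L. Yang, C. Fang, and Z. Lin. Zeroth-order optimization with weak dimension dependency. *COLT*, 2023.
- L. Zhang, B. Li, K. K. Thekumparampil, S. Oh, and N. He. DPZero: Private fine-tuning of language models without backpropagation. *ICML*, 2024.

## A Proofs of Theorems 4.1 and 4.2

Besides Gaussian concentration and the Gaussian Poincaré inequality, we use three classical results.

- **Talagrand (1987).** There is a universal $c_0$ with the following property in every dimension. If $\mathbb Ee^{v^\top X}\le e^{\|v\|^2/2}$ for all $v$, then $\mathbb E\max_{b\in S}b^\top X\le c_0\,\mathbb E\max_{b\in S}b^\top u$ for every nonempty finite set $S$.
- **Caffarelli (2000).** A probability measure with a positive log-concave density relative to $\mathcal N(0,\sigma^2I)$ is the law of $S(u)$ for some $\sigma$-Lipschitz map $S$.
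- **Maurey–Pisier (Pisier, 1986).** If $\phi\in C^1$ and its gradient grows at most polynomially, then $\mathbb Ee^{t(\phi(u)-\mathbb E\phi(u))}\le\mathbb Ee^{\pi^2t^2\|\nabla\phi(u)\|^2/8}$ for all real $t$.

Let $\mathcal C$ be the class of $\phi\in C^2(\mathbb R^d)$ with $\phi(0)=0$, $\nabla\phi(0)=0$, and $\|\nabla^2\phi\|_*\le1$. Its members satisfy $|\phi(z)|\le\|z\|^2/2$ and $\|\nabla\phi(z)\|\le\|z\|$.

**Lemma A.1.** *If $\phi\in\mathcal C$ and $S:\mathbb R^d\to\mathbb R^d$ is $\sigma$-Lipschitz, then $|\mathbb E\phi(S(u))-\phi(\mathbb ES(u))|\le\sigma^2/2$.*

*Proof.* Let $W_t$ be a Brownian motion and put $S_t(x)=\mathbb ES(x+\sqrt{1-t}\,u)$. The martingale $M_t=S_t(W_t)$ runs from $\mathbb ES(u)$ to $S(W_1)$. It satisfies $dM_t=\Gamma_t\,dW_t$, where $\Gamma_t=DS_t(W_t)$ has operator norm at most $\sigma$. Since $\nabla\phi$ grows at most linearly, Itô's formula gives
$$\mathbb E\phi(M_1)-\phi(M_0)=\frac12\int_0^1\mathbb E\operatorname{Tr}\big(\nabla^2\phi(M_t)\Gamma_t\Gamma_t^\top\big)\,dt .$$
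The trace is at most $\sigma^2$ in absolute value. □

**Lemma A.2.** *Every $\phi\in\mathcal C$ satisfies $\mathbb Ee^{|\phi(u)|/\pi}\le C$.*

*Proof.* By Lemma A.1, $\bar\phi(x)=\mathbb E\phi(x+u)$ is within $\frac12$ of $\phi$. Its Hessian has operator norm at most $1$, so every unit vector $v$ satisfies
$$v^\top\nabla\bar\phi(0)\le\bar\phi(v)-\bar\phi(0)+\tfrac12\le2 .$$
Thus $\|\mathbb E\nabla\phi(u)\|\le2$. The Poincaré inequality, summed over the partial derivatives, gives $\mathbb E\|\nabla\phi(u)\|^2\le5$ (compare Akiyama, 2026, Lemma A.4).

As $\|\nabla\phi\|$ is $1$-Lipschitz, $\mathbb P(\|\nabla\phi(u)\|\ge\sqrt5+t)\le e^{-t^2/2}$. Hence $\mathbb Ee^{\|\nabla\phi(u)\|^2/8}\le C$. Apply the Maurey–Pisier inequality with $t=\pm1/\pi$, and use $|\mathbb E\phi(u)|\le\frac12$. □

We next pass from the Gaussian law to sub-Gaussian laws.

**Lemma A.3.** *There is a universal $\lambda\in(0,\frac18]$ with the following property. If $X$ has finite support and $\mathbb Ee^{v^\top X}\le e^{2\|v\|^2}$ for all $v$, then $\mathbb Ee^{\lambda|\phi(X)|}\le2$ for every $\phi\in\mathcal C$.*

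*Proof.* Let $X$ take the values $z_i$ with probabilities $p_i>0$. The hypothesis forces $\mathbb EX=0$. Put $\sigma=4c_0$ and $W=\sigma u$.

*Step 1: Tensorization.* Let $\alpha_i(w)=a_i+b_i^\top w$ be affine functions with $\sum_ip_i\alpha_i\equiv0$, and let $\psi=\max_i\alpha_i\ge0$. We claim that
$$\sum_ip_i\alpha_i(z_i)\le\tfrac12\mathbb E\psi(W).\tag{4}$$
Draw $I_1,\dots,I_m$ independently from $p$, and let $W_1,\dots,W_m$ be independent copies of $W$. For $\varepsilon>0$, let $\mathcal S$ be the set of sequences $(i_k)_{k\le m}$ with $\frac1m\sum_ka_{i_k}\ge-\varepsilon$. It is nonempty because $\max_ia_i\ge0$. Talagrand's theorem applies to $\frac12(z_{I_1},\dots,z_{I_m})$ and gives
$$\mathbb E\max_{\mathcal S}\frac1m\sum_kb_{i_k}^\top z_{I_k}\le\frac12\,\mathbb E\max_{\mathcal S}\frac1m\sum_kb_{i_k}^\top W_k\le\frac12\big(\mathbb E\psi(W)+\varepsilon\big),$$
where the last step uses $b_i^\top w\le\psi(w)-a_i$. The left side is at least
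$$\sum_ip_ib_i^\top z_i-2\max_{i,j}|b_i^\top z_j|\;\mathbb P\big((I_k)\notin\mathcal S\big).$$
Since $\sum_ip_ia_i=0$, the probability tends to zero as $m\to\infty$. Letting $\varepsilon\to0$ proves (4).

*Step 2: Coupling.* For arbitrary affine $\alpha_i$, consider the differentiable function
$$J(\alpha)=\mathbb E\log\sum_ip_ie^{\alpha_i(W)}-\sum_ip_i\alpha_i(z_i).$$
Because $\mathbb EX=\mathbb EW$, adding a common affine function to all $\alpha_i$ leaves $J$ unchanged. On the subspace $\sum_ip_i\alpha_i\equiv0$, inequality (4) gives
$$J\ge\log\min_ip_i+\tfrac12\mathbb E\psi(W).$$
The last term is continuous and positively homogeneous in $\alpha$. It vanishes only if $\psi\equiv0$, which forces every $\alpha_i\equiv0$. So $J$ is coercive on this subspace and has a global minimizer.

At the minimizer put $h_i=e^{\alpha_i}/\sum_jp_je^{\alpha_j}$. Differentiating in $a_i$ and $b_i$ gives
$$\mathbb Eh_i(W)=1,\qquad\mathbb E[Wh_i(W)]=z_i .$$
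Each $h_i$ is log-concave, and $\sum_ip_ih_i=1$.

*Step 3: Comparison.* Caffarelli's theorem and Lemma A.1 give
$$|\phi(z_i)|\le\mathbb E\big[|\phi(W)|h_i(W)\big]+\sigma^2/2.$$
By Jensen's inequality, $\mathbb Ee^{t|\phi(X)|}\le e^{t\sigma^2/2}\,\mathbb Ee^{t|\phi(W)|}$ for $t>0$. Since $\phi(\sigma\,\cdot)/\sigma^2\in\mathcal C$, Lemma A.2 bounds this by a universal $C$ when $t=1/(\pi\sigma^2)$. For $\lambda\le t$ we get $\mathbb Ee^{\lambda|\phi(X)|}\le C^{\lambda/t}$, which is at most $2$ for a small universal $\lambda$. □

Duality turns this moment bound into a pointwise estimate. Let $\Lambda=d^{-1/2}\mathbb Z^d$.

**Lemma A.4 (Domination by a mixture).** *For every $\phi\in\mathcal C$ there is a probability measure $\mu$ on $\Lambda$ such that*
$$e^{\lambda|\phi(z)|}\le6\sum_{v\in\Lambda}\mu(v)K_v(z)\qquad\text{for all }z\in\mathbb R^d.$$

*Proof.* Write $G=e^{\lambda|\phi|}$.

*Step 1: Finite sets.* We claim that on any finite set $D$, some convex combination of the functions $K_v$, $v\in\mathbb R^d$, dominates $G/5$. Otherwise, separation in $\mathbb R^D$ gives weights $q(z)\ge0$, which we normalize so that
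$$\sum_{z\in D}q(z)G(z)=5,\qquad\sum_{z\in D}q(z)K_v(z)\le1\quad\text{for all }v.$$
Taking $v=0$ shows that $q$ has mass at most one. Let the law of $X$ be $\frac12\sum_zq(z)(\delta_z+\delta_{-z})$, with the remaining mass placed at the origin. Then
$$\mathbb Ee^{v^\top X}=1+\sum_zq(z)\big(\cosh(v^\top z)-1\big),\qquad\sum_zq(z)\cosh(v^\top z)\le e^{\|v\|^2/2}.$$
For $\|v\|\ge1$, this expectation is at most $1+e^{\|v\|^2/2}\le e^{2\|v\|^2}$. For $\|v\|\le1$, use $\cosh(ts)-1\le t^2\cosh s$ for $0\le t\le1$ to bound it by $1+\sqrt e\,\|v\|^2\le e^{2\|v\|^2}$. Lemma A.3 now gives $\mathbb EG(X)\le2$. But $\mathbb EG(X)\ge\frac52$ by construction, a contradiction.

*Step 2: The whole space.* Apply Step 1 to increasing finite sets with dense union. A subsequence of the mixing measures converges vaguely to a measure $\mu_0$ of mass at most one. For fixed $z$, the continuous function $v\mapsto K_v(z)$ vanishes at infinity. Hence $G(z)\le5\int K_v(z)\,\mu_0(dv)$ on the dense union. Both sides are continuous in $z$, by dominated convergence and $K_v(z)\le e^{\|z\|^2/2}$. The inequality therefore holds everywhere. Add any missing mass at the origin.

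*Step 3: Rounding.* Round the coordinates of $v$ without bias to adjacent points of $d^{-1/2}\mathbb Z$. The result $v'\in\Lambda$ has $\mathbb Ev'=v$ and $\mathbb E\|v'\|^2\le\|v\|^2+\frac14$. Jensen's inequality gives $\mathbb EK_{v'}(z)\ge e^{-1/8}K_v(z)$. Take $\mu$ to be the law of $v'$ when $v\sim\mu_0$, and note that $5e^{1/8}<6$. □

We now build the decomposition for $f\in\mathcal C$. For $y\in\Lambda$ and $s\in\{0,\lambda\}$, define the affine function
$$\alpha_{y,s}(x):=y^\top x-\tfrac12\|y\|^2+sT_y(x).$$
We have $T_y(x)\le f(x)+\frac12\|x-y\|^2\le\frac32\|x\|^2+\|y\|^2$ and $y^\top x\le\|x\|^2+\frac14\|y\|^2$. Since $\lambda\le\frac18$ and $\|\nabla f(y)\|\le\|y\|$,
$$\alpha_{y,s}(x)\le2\|x\|^2-\tfrac18\|y\|^2,\qquad\|\nabla\alpha_{y,s}\|\le2\|y\|.\tag{5}$$

**Proposition A.5.** *For every $f\in\mathcal C$ there is a probability measure $\rho$ on $\Lambda$ such that the functions $Z_s=\sum_y\rho(y)e^{\alpha_{y,s}}$ are smooth and satisfy*
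$$Z_s\ge\tfrac12,\qquad|\log Z_\lambda-\log Z_0-\lambda f|\le\log12\qquad\text{on }\mathbb R^d.$$

*Proof.* For $y\in\Lambda$, let $\mu_y$ be the measure of Lemma A.4 for $\phi(z)=f(y+z)-T_y(y+z)$. The identity $K_{y+v}(x)=K_y(x)K_v(x-y)$ gives (2).

Let $Y_0=0$, and given $Y_k$, draw $Y_{k+1}-Y_k$ from $\mu_{Y_k}$. Put $\rho=\sum_{k\ge0}2^{-k-1}\operatorname{Law}(Y_k)$. By (5), the series $Z_s$ converge locally uniformly with all their derivatives. Since $\rho(0)\ge\frac12$ and $\alpha_{0,s}\equiv0$, we have $Z_s\ge\frac12$.

The definition of $\rho$ and (2) give
$$Z_0(x)=\frac12+\frac12\sum_{y,v}\rho(y)\mu_y(v)K_{y+v}(x)\ge\frac1{12}\sum_y\rho(y)K_y(x)e^{\lambda|f(x)-T_y(x)|}.$$
Fix $x$ and draw $y$ with probabilities $\rho(y)K_y(x)/Z_0(x)$. Then $\zeta=\lambda(T_y(x)-f(x))$ satisfies $\mathbb Ee^{|\zeta|}\le12$. Consequently,
$$\frac1{12}\le\frac1{\mathbb Ee^{-\zeta}}\le\mathbb Ee^{\zeta}=\frac{Z_\lambda(x)}{Z_0(x)e^{\lambda f(x)}}\le12 .\qquad\square$$

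For general $f$ and a scale $\nu>0$, the function $x\mapsto(f-T_0)(\nu x)/(H\nu^2)$ lies in $\mathcal C$. Undoing this normalization multiplies value errors by $H\nu^2$, gradient errors by $H\nu$, and Hessians by $H$. Adding $T_0$ back to $g_+$ preserves its Hessian and its log-sum-exp form. In the next two proofs we therefore take $f\in\mathcal C$ and choose $\nu$ at the end.

*Proof of Theorem 4.1.* Fix $s$ and let $w_x(y)=\rho(y)e^{\alpha_{y,s}(x)}/Z_s(x)$. The Hessian of $\log Z_s$ is the covariance of the slope $\nabla\alpha_{y,s}$ under $w_x$. It is positive semidefinite, with trace at most $4\sum_yw_x(y)\|y\|^2$.

For $t\in\{0,\frac18\}$, the bounds (5) and $Z_s\ge\frac12$ give
$$\mathbb E\sum_yw_{x+tu}(y)e^{\|y\|^2/16}\le2\sum_y\rho(y)e^{\alpha_{y,s}(x)+\|y\|^2/32+\|y\|^2/16}\le2e^{2\|x\|^2}.$$
By Jensen's inequality,
$$\mathbb E\operatorname{Tr}\nabla^2\log Z_s(x+tu)\le128\|x\|^2+45.\tag{6}$$
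Define the convex functions
$$g_+(x)=\lambda^{-1}\mathbb E\log Z_\lambda(x+u/8),\qquad g_-(x)=\lambda^{-1}\mathbb E\log Z_0(x+u/8).$$
The case $t=0$ of (6) justifies differentiating twice under the expectation. The case $t=\frac18$ gives $\operatorname{Tr}\nabla^2g_\pm(x)\le C(1+\|x\|^2)$.

By Proposition A.5, $\tilde f(x)=\mathbb Ef(x+u/8)+\mathbb E\varepsilon(x+u/8)$ for a function $\varepsilon$ with $|\varepsilon|\le\lambda^{-1}\log12$. Lemma A.1 then gives $|\tilde f-f|\le C$. Along a unit vector $v$, the second derivative of $\mathbb E\varepsilon(x+u/8)$ equals
$$64\,\mathbb E\big[((v^\top u)^2-1)\,\varepsilon(x+u/8)\big].$$
Hence $\|\nabla^2(\tilde f-f)\|_{\rm op}\le C$, and Taylor's formula along unit vectors bounds $\nabla(\tilde f-f)$. Let $C_1\ge1$ be a universal bound on both the value and gradient errors. The choice $\nu^2=\delta/(C_1^2H)$ completes the proof. □

*Proof of Theorem 4.2.* Let $r\ge1$. By (5), the anchors with $\|y\|>7r$ contribute less than $\frac18$ to $Z_s$ on $B_r$. Draw $y_1,\dots,y_N$ independently from $\rho$ and put
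$$\hat Z_s=\frac1N\sum_{j=1}^N\mathbf 1_{\{\|y_j\|\le7r\}}\,e^{\alpha_{y_j,s}} .$$
The Hilbert-space map $\Xi(x)=\bigoplus_{k\ge0}x^{\otimes k}/\sqrt{k!}$ satisfies $\langle\Xi(b),\Xi(x)\rangle=e^{b^\top x}$. By (5), each retained summand has the form $\langle e^a\Xi(b),\Xi(x)\rangle$ with $a\le0$ and $\|b\|\le14r$. Thus $\|e^a\Xi(b)\|\le e^{98r^2}$, while $\|\Xi(x)\|\le e^{r^2/2}$ on $B_r$. Cauchy–Schwarz and the variance formula for an average of independent vectors give
$$\mathbb E\sup_{B_r}|\hat Z_s-\mathbb E\hat Z_s|\le e^{99r^2}/\sqrt N .$$
For $N=\lceil256e^{198r^2}\rceil$, some sample makes both suprema at most $\frac18$. For this sample, $|\hat Z_s-Z_s|\le\frac14\le Z_s/2$ on $B_r$. In particular, at least one summand is retained.

Put $g_+=\lambda^{-1}\log\hat Z_\lambda$ and $g_-=\lambda^{-1}\log\hat Z_0$. On $B_r$, their difference is within $C_2:=\lambda^{-1}\log48$ of $f$. The covariance formula bounds their Hessian traces by $196r^2/\lambda$ everywhere. Finally, take $\nu^2=\delta/(C_2H)$ and $r=R/\nu$, so that $r^2=C_2\kappa\ge1$. □

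## B Proofs of Propositions 5.1–5.3 and the Corollaries

*Proof of Proposition 5.1.* (i) For a node of height $h$, differentiation within its block gives
$$\nabla s_v=\frac{2\theta'}{h^4}x_v,\qquad\nabla^2s_v=\frac{2\theta'}{h^4}I_{h^4}+\frac{4\theta''}{h^8}x_vx_v^\top .$$
These vanish unless $\|x_v\|^2\le h^4$. Hence $\|\nabla s_v\|^2\le C_0/h^4$ and $\|\nabla^2s_v\|_*\le C_0$ for a universal $C_0$.

Fix a leaf and omit its index. For some $p=p(x)\in(0,1)$,
$$\nabla m_h=p\nabla m_{h+1}+(1-p)\nabla a_h,$$
$$\nabla^2m_h=p\nabla^2m_{h+1}+(1-p)\nabla^2a_h-4h^2p(1-p)\,ww^\top,$$
where $w=\nabla m_{h+1}-\nabla a_h$. Downward induction gives $\|\nabla m_h\|^2\le C_0/h^4$. The rank-one term therefore has trace norm at most $4C_0/h^2$, and
$$\|\nabla^2m_1\|_*\le C_0+4C_0\sum_{h\ge1}h^{-2}\le8C_0 .$$
Each soft minimum lies below the minimum by at most $(\log2)/(4h^2)$, so
$$\min_ha_h^\ell-\tfrac12\le m_1^\ell\le\min_ha_h^\ell.\tag{7}$$
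Two distinct leaves use opposite signs of the switch at their lowest common ancestor. At any point, at most one leaf thus has $m_1^\ell>0$, and only that leaf can contribute to $F$ or its first two derivatives. It follows that $\|\nabla^2F\|_*\le C_0\sup|\chi''|+8C_0\sup|\chi'|$.

(ii) Number each internal node by the first leaf of its right subtree. This uses each of $1,\dots,2^L-1$ exactly once. Let $\xi$ be uniform on $\{\pm1\}^n$. Let $M_\ell$ agree with $\xi$ on the blocks of the nodes $j\le\ell$ and vanish elsewhere. Then $(M_\ell)$ is a martingale from $0$ to $\xi$.

A leaf $\ell$ lies in the right subtree of its ancestor $j$ exactly when $j\le\ell$. Hence $a_h^\ell(M_\ell)=1$ for all $h$, and (7) gives
$$F(M_\ell)=(-1)^{\ell+1}.\tag{8}$$
Let $g,\tilde f$ satisfy (1) with $\delta=\frac12$, and let $Q$ be the trace of $g$. Since $g$ and $g-\tilde f$ are convex,
$$\mathbb E[g(M_\ell)-g(M_{\ell-1})]\ge\max\big\{0,\ \mathbb E[\tilde f(M_\ell)-\tilde f(M_{\ell-1})]\big\}.$$
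By (8), the right side is at least $1$ for each odd $\ell$. Summing gives $\mathbb Eg(\xi)-g(0)\ge2^{L-1}$.

For the opposite estimate, let $U$ be uniform on the sphere whose radius $r_0$ makes $\mathbb E|U_1|=1$. Polar decomposition of $u$ gives $r_0=\sqrt{\pi/2}\,\mathbb E\|u\|\le\sqrt{2n}$. The sign vector of $U$ has the law of $\xi$, and $\mathbb E[U\mid\operatorname{sign}U]=\operatorname{sign}U$. Thus $\mathbb Eg(\xi)\le\mathbb Eg(U)$. By the divergence theorem, the mean of $g$ on the sphere of radius $t$ has derivative at most $Qt/n$. Therefore
$$\mathbb Eg(\xi)-g(0)\le\frac{Qr_0^2}{2n}\le Q,\tag{9}$$
and $Q\ge2^{L-1}$. □

*Proof of Corollary 4.3.* Theorem 4.1 and the envelope $H\|x\|^2/2$ give the upper bound. For the lower bound, it suffices to treat $\delta>0$, since a $0$-envelope is a $\delta$-envelope for every $\delta$.

Suppose some $L\ge1$ satisfies $600H_02^L\le\min\{d,\kappa\}$, and take the largest such $L$. Then $n\le d$. Put $\nu^2=2\delta H_0/H$ and $f(x)=2\delta F(x/\nu)$, ignoring the last $d-n$ coordinates. This function satisfies Assumption 3.2, and $(R/\nu)^2=\kappa/(2H_0)\ge2n$. Restricting an envelope to $\mathbb R^n$ cannot increase its trace. After rescaling, Proposition 5.1 gives
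$$\mathsf M\ge\frac H{H_0}2^{L-1}\ge\frac{H\min\{d,\kappa\}}{2400H_0^2}.$$

Otherwise $\min\{d,\kappa\}<1200H_0$, and we take $f=Hx_1^2/2$. Any $\tilde f$ in (1) satisfies
$$\tilde f(Re_1)+\tilde f(-Re_1)-2\tilde f(0)\ge HR^2-4\delta\ge HR^2/2.$$
So $\partial_{11}\tilde f\ge H/2$ somewhere in $B_R$, and $\mathsf M\ge H/2$. □

*Proof of Corollary 4.4.* Apply Theorem 4.2 with $\delta=HR\sqrt\eta$, for which $\kappa=R/\sqrt\eta\ge1$. It gives
$$|\mathbb Ef(X)-\mathbb Ef(Y)|\le2\delta+2CH\kappa\eta=(2+2C)HR\sqrt\eta .$$
For sharpness, choose an odd $\ell$ uniformly and independently of $\xi$, and put $X=M_\ell$ and $Y=M_{\ell-1}$. For convex $g$, the increments of $\mathbb Eg(M_\ell)$ are nonnegative. By (9), the hypothesis holds with $R=\sqrt n$ and $\eta=2^{1-L}$, so $R\sqrt\eta\le\sqrt{300}$. On the other hand, (8) gives $\mathbb EF(X)-\mathbb EF(Y)=2$. □

*Proof of Proposition 5.2.* Apply Theorem 4.2 with tolerance $\delta/2$. Let $P$ be the orthogonal projection onto the span of the $2N$ slopes. Then $g_\pm(x)=g_\pm(Px)$, so $|f(x)-f(Px)|\le\delta$ on $B_R$. The Hessian of $f(Px)$ lies between $-HP$ and $HP$. This gives a fixed envelope of trace at most $2NH\le He^{C\kappa}$.

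For the lower bound, put $m=\lfloor e^{\kappa/64}\rfloor-1$, $b=8\delta/R$, and $\tau=b^2/H=64\delta/\kappa$. Let
$$f(x)=\tau\log\Big(1+\sum_{i=1}^me^{bx_i/\tau}\Big).$$
This function is convex and nonnegative, with Hessian trace at most $b^2/\tau=H$. Moreover, $f(0)\le\delta$ and $f(Re_i)\ge8\delta$ for $i\le m$. If a fixed $\delta$-envelope has Hessian $A$, then
$$R^2A_{ii}\ge\tilde f(Re_i)+\tilde f(-Re_i)-2\tilde f(0)\ge2\delta\qquad(i\le m).$$
Since $A\succeq0$, we obtain $\operatorname{Tr}A\ge2mH/\kappa$. □

*Proof of Proposition 5.3.* Let $g$ be a $0$-envelope of finite trace $Q$, so that $\nabla g$ is $Q$-Lipschitz. Draw $x$ uniformly from
$$\{x:\ x_1=x_d=0,\ |x_k|\le t\ \text{ for }2\le k\le d-1\},$$
where $t$ is a positive integer multiple of $\pi/\omega$. For $2\le k\le d-1$, we have $f(x+ke_1)=a^2\sin^2(\omega x_k)+\beta k^2/2$. Hence
$$\mathbb E\,\partial_{kk}g(x+ke_1)\ge2a^2\omega^2\,\mathbb E|\cos(2\omega x_k)|=\tfrac4\pi a^2\omega^2 .$$
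Integrating in $x_k$ expresses the left side as a difference of boundary values of $\partial_kg$, divided by $2t$. Removing the shift $ke_1$ changes each boundary value by at most $Qk$. Thus $\mathbb E\,\partial_{kk}g(x)\ge\frac4\pi a^2\omega^2-Qk/t$. Summing over $k$, using $\nabla^2g\succeq0$, and letting $t\to\infty$ gives $Q\ge\frac4\pi a^2\omega^2(d-2)$. □
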